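\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Hutch}{\textsf{Hutch}}
\newcommand{\Hutchpp}{\textsf{Hutch}$^{++}$}

\title{A Short Privacy Proof for DP-SGD with Randomized Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

DP-SGD with randomized clipping replaces each per-sample gradient norm by a Hutchinson or Hutch$^{++}$ estimate. Its privacy theorem, due to \citet{ullah2026}, rests on the \emph{envelope} of the CDFs of all convex combinations of $d$ i.i.d.\ chi-squared variables. Existing derivations of this envelope depend on the unimodality theory of gamma convolutions. We give a self-contained proof by elementary calculus. At a maximizing weight vector, the density that governs the partial derivatives solves a first-order linear differential equation, and all three regions of the envelope can be read off from it. The proof covers every sketch size $k\ge1$ and gives the explicit threshold $x_+=1+1/k$. It also shows that all weights of a maximizer but one are equal.

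\section{Introduction}

DP-SGD \citep{abadi2016} limits the influence of a training record by clipping its gradient. For long-context language models, computing the norms needed for clipping is expensive. \citet{ullah2026} proposed \textsc{DP-SGD-RC}, which estimates them from Gaussian sketches with $k$ columns.

An underestimated norm lets a record exceed the clipping threshold, so the privacy analysis must control the ratio of the estimated to the true squared norm. For Hutchinson's estimator this ratio is distributed as $\sum_{j=1}^d\lambda_jX_j$, where the $X_j$ are independent copies of $\chi^2(k)/k$ and the probability vector $\lambda$ depends on the data. The main theorem of \citet{ullah2026} removes this dependence by maximizing $\Prob(\sum_j\lambda_jX_j\le x)$ over $\lambda$ for each $x$. The maximum is attained at a vertex of the simplex for $x\le1$, at its center for $x\ge x_+$, and at a vector with at most two distinct positive entries in between. This extremal statement is the hard part of the theorem, and our aim is to prove it simply.

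\subsection{Contributions}

\paragraph{One equation for the envelope.} We write the first-order optimality conditions as a linear differential equation in one variable. Integrating it shows that a maximizer has at most two distinct positive weights, and evaluating it at the larger weight shows that this weight occurs once. Bernoulli's inequality then locates $x_+$. We use no unimodality, log-concavity, majorization or crossing theorem, and we import no extremal inequality (Table~\ref{tab:compare}).

\paragraph{A smaller middle region search.} The original theorem describes the middle region by a supremum over two block sizes $(i,j)$ and a mixing weight. Our proof shows that $(i,j)=(1,d-1)$ is always optimal.

\paragraph{A precise statement.} The printed theorem has two slips of notation, and the value of $d$ proposed for multi-layer networks is too small. We prove the theorem in the form used by its authors' accountant, with the correct $d$. Appendix~\ref{app:statement} lists the changes and shows that the change to $d$ is forced.

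\begin{table}[t]
\centering\small
\caption{Derivations of the envelope. SB stands for \citet{szekely2003}.}
\label{tab:compare}
\begin{tabular}{p{0.25\linewidth}p{0.15\linewidth}p{0.50\linewidth}}
\toprule
 & Regions & Ingredients\\
\midrule
\citet{ullah2026} & all three & Convex order, log-concavity, single crossing, a Schur-convexity computation, and three results from SB\\
\citet{roosta2015assessing} & the outer two & Perturbation of the weights, unimodality of gamma convolutions, and lemmas on the position of the mode\\
This paper & all three & Perturbation of the weights, one linear differential equation, and Bernoulli's inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Inequalities for weighted sums of gamma variables go back to \citet{bock1987} and \citet{diaconis1990}. \citet{szekely2003} studied the extremal probabilities for $k=1$ and proved a unimodality theorem for gamma convolutions. \citet{roosta2015assessing} obtained both outer regions for every gamma shape, with the threshold $1+1/k$, so that value is not new. \citet{roosta2015schur} and \citet{hallman2024} developed the corresponding majorization results.

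From this line of work we take the idea of perturbing two weights, and the formula that expresses a partial derivative through an added exponential variable. Those papers determine the sign of the perturbation by locating the mode of an auxiliary sum. We instead treat the scale of the added exponential as a free variable and solve a differential equation in it. We have not seen this step elsewhere.

\paragraph{Comparison with \citet{ullah2026}.} Their proof of the outer regions passes through a single-crossing property of CDFs ordered by majorization. This property is the conjecture of \citet{diaconis1990}, which \citet{yu2017} proved for shape at least one ($k\ge2$) and disproved for smaller shapes. Their middle region is taken from a step inside a proof of \citet{szekely2003}. Our argument replaces both parts. Their numerical example for $d=3$ already displays a maximizer with one large weight and two equal small ones.

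\paragraph{Privacy of sketched norms.} Comparison with a Gaussian test of random scale is due to \citet{bu2021}. \citet[Lemma~2.1]{zhang2026} gives a direct post-processing proof of it, and our Lemma~\ref{lem:simulate} is that argument combined with a quantile coupling. Zhang also proves bounds sharper than the envelope when $k>4$ and $1/(12\sigma^2)\le1-4/k$. The theorem considered here has no restriction on $k$ or on the noise multiplier $\sigma$.

\section{Preliminaries}

We write $F(\cdot;X)$ for the CDF of $X$, $\Phi$ for the standard normal CDF, and $\Delta^{d-1}$ for the probability simplex in $\R^d$. The symbols $V_m,V'_m$ denote independent variables distributed as $\chi^2(m)/m$. Matrix norms are Frobenius norms.

\paragraph{Tradeoff functions and $f$-DP.} For distributions $P,Q$, the value $T(P\|Q)(\tau)$ is the least type~II error of a test of $P$ against $Q$ with type~I error at most $\tau$. A mechanism $\mathcal A$ is $f$-DP if $T(\mathcal A(D)\|\mathcal A(D'))\ge f$ whenever $D'$ is obtained from $D$ by adding or removing one record \citep{dong2022}. Applying the same randomized map to $P$ and $Q$ cannot decrease $T$, because a test of the images is also a test of $P$ against $Q$.

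For a random variable $Y>0$ and $\sigma>0$, put
\[
\mu=\frac1{\sigma\sqrt Y},\qquad f_Y=T\big(\mu,\cN(\mu,1)\,\big\|\,\mu,\cN(0,1)\big).
\]
Here the tester sees $\mu$ together with a unit-variance Gaussian whose mean is either $\mu$ or $0$.

\section{The Method}

The gradient of a record is a list $g=(M_1,\dots,M_L)$ of matrices $M_l\in\R^{d_l\times p_l}$, oriented so that $d_l\le p_l$. We set $d=\sum_ld_l$. Let $P_l\in\R^{p_l\times k}$ have i.i.d.\ $\cN(0,1/k)$ entries, drawn afresh for each layer and record. The estimate of $\norm g^2$ is
\begin{equation}\label{eq:estimator}
\widehat n=\sum_{l=1}^L\Big(\norm{M_l\Pi_l}^2+\norm{M_l(I-\Pi_l)P_l}^2\Big),
\end{equation}
where the $\Pi_l$ are orthogonal projections, jointly independent of the $P_l$. There are three choices.
\begin{enumerate}
\item \Hutch{} \citep{hutchinson1989} takes $\Pi_l=0$.
\item \Hutchpp{} \citep{meyer2021} projects onto the range of $M_l^\top M_lP'_l$, for an independent sketch $P'_l$.
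\item A layer whose norm is computed exactly has $\Pi_l=I$.
\end{enumerate}
In one step of \textsc{DP-SGD-RC}, each record enters the batch $B$ independently with a fixed probability, possibly one. Given a clipping threshold $C$ and a noise multiplier $\sigma$, the step releases
\[
\sum_{i\in B}\min\Big(1,\frac C{\sqrt{\widehat n_i}}\Big)\,g_i+\sigma C\,\cN(0,I).
\]
A zero gradient contributes zero. The optimizer update is a post-processing of this vector.

\section{Privacy Analysis and Accounting}

\subsection{Privacy Analysis}

\begin{theorem}[Main theorem of \citealp{ullah2026}]\label{thm:main}
For all $k,d\ge1$ and $\sigma>0$, one step of \textsc{DP-SGD-RC} is $f_Y$-DP, where $Y$ has the following CDF.
\begin{enumerate}
\item \Hutch{} in every layer: with $x_+=1+1/k\in[1,2]$,
\[
F(x;Y)=\begin{cases}
F(x;V_k), & x\le1,\\[2pt]
\displaystyle\sup_{1\le i+j\le d,\ \lambda\in[0,1]}F\big(x;\lambda V_{ik}+(1-\lambda)V'_{jk}\big), & 1<x<x_+,\\[8pt]
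F(x;V_{kd}), & x\ge x_+.
\end{cases}
\]
An empty block ($i=0$ or $j=0$) receives weight zero. The supremum is attained with $(i,j)=(1,d-1)$.
\item \Hutchpp, or any combination of the three choices: $F(x;Y)=\max\big(F(x;V_k),\mathbf 1_{x\ge1}\big)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.} Let $R=\widehat n/\norm g^2$ for the record in which the datasets differ. If $F(\cdot;R)\le F(\cdot;Y)$, then the step is a post-processing of the test that defines $f_Y$. Given the projections, $R$ is distributed as $\theta+(1-\theta)\sum_j\lambda_jX_j$, with $\theta\in[0,1]$ and with $\theta=0$ for \Hutch. Both parts therefore follow from the next proposition. Appendix~\ref{app:main} has the complete argument.

\begin{proposition}\label{prop:envelope}
Let $X_1,\dots,X_d$ be independent copies of $V_k$ and put $X(\lambda)=\sum_j\lambda_jX_j$. Fix $x>0$, and let $\lambda$ maximize $F(x;X(\lambda))$ over $\Delta^{d-1}$.
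\begin{enumerate}
\item If $x\le1$, then $\lambda$ is a vertex.
\item If $x>1$, then after reordering $\lambda_1\ge\lambda_2=\dots=\lambda_d>0$.
\item If $x\ge1+1/k$, then $\lambda=(1/d,\dots,1/d)$.
\end{enumerate}
\end{proposition}

\paragraph{Proof Sketch.} Rescale the weights to $a_j=2\lambda_j/k$ and put $t=x-1$. Let $\varphi(u)$ be the density at $x$ of $X(\lambda)$ plus an independent exponential of mean $u$. The four steps are carried out in Appendix~\ref{app:envelope}.
\begin{enumerate}
\item \textbf{First-order conditions}: $\varphi$ takes a common value at all positive weights. If $x>1$, no weight is zero.
\item \textbf{Differential equation}: Because of this common value, the size-bias identity for gamma variables becomes a linear equation for $\varphi$. Its integrating factor gives an explicit $w\ge0$ with $\int_r^s(t-u)w(u)\,du=0$ for any two positive weights $r<s$. Hence $r<t<s$.
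\item \textbf{Splitting}: The equation gives $\varphi'(s)<0$ at a weight $s>t$. Two copies of such a weight could then be moved apart to increase the CDF.
\item \textbf{Reflection}: If $t\ge1/k$, reflecting about $t$ shows that the integral in step 2 is positive. So all weights are equal.
\end{enumerate}

\subsection{Privacy Accounting}

The accountant of \citet{ullah2026} accesses $Y$ only through its CDF, so it applies unchanged. For $d\ge2$ and $1<x<1+1/k$, Theorem~\ref{thm:main} gives
\[
F(x;Y)=\max_{\lambda\in[0,1]}F\big(x;\lambda V_k+(1-\lambda)V'_{(d-1)k}\big).
\]
On a grid of $n_\lambda$ mixing weights this takes $n_\lambda$ CDF evaluations, in place of $O(d^2n_\lambda)$ for the search over all block sizes. No preliminary search for $x_+$ is needed.

\section{Conclusion}

The envelope behind randomized clipping follows from one linear differential equation, for all $k$ and $d$ at once. Two questions are outside the scope of our argument.
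\begin{enumerate}
\item \textbf{The smallest threshold}: Every valid $x_+$ describes the same envelope, and $1+1/k$ need not be the smallest. In an auxiliary proposition, \citet{ullah2026} state an asymptotic formula for the smallest one. That formula is not part of their main theorem, and we neither use nor verify it.
\item \textbf{Other sketches}: Our identities are specific to gamma variables, so they say nothing about sign-valued or sparse sketches.
\end{enumerate}

\appendix
\section{Theory}

\subsection{Key Lemma for the Proof of Proposition~\ref{prop:envelope}}

Put $\alpha=k/2$. Let $G_1,\dots,G_d$ be gamma variables of shape $\alpha$ and let $E,E'$ be exponentials, all independent and of rate one. For nonzero $a\in[0,\infty)^d$, $u,v\ge0$ and $x>0$, define
\[
S=\sum_ja_jG_j,\qquad H(a)=\Prob(S\le x),\qquad
\varphi(u,v)=\text{density of }S+uE+vE'\text{ at }x,
\]
and write $\varphi(u)=\varphi(u,0)$. The following facts are standard.

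\begin{lemma}\label{lem:identities}
The functions $H$ and $\varphi$ are smooth in $(a,u,v,x)$, up to the boundary, and $\varphi>0$. Moreover,
\begin{align}
\partial H/\partial a_j&=-\alpha\,\varphi(a_j),\label{eq:grad}\\
x\,\varphi(u)&=\alpha\sum_ja_j\,\varphi(u,a_j)+u\,\varphi(u,u),\label{eq:bias}\\
(u-v)\,\varphi(u,v)&=u\,\varphi(u)-v\,\varphi(v).\label{eq:partial}
\end{align}
\end{lemma}

\begin{proof}
Write $(G_1,\dots,G_d,E,E')=\Gamma\omega$, where $\Gamma$ is the sum of the coordinates. Then $\Gamma$ is gamma of shape $\nu=d\alpha+2$, and $\omega$ is a Dirichlet vector independent of $\Gamma$. Hence
\[
\Prob(S+uE+vE'\le x)=\E\,\Psi\big(\langle(a,u,v),\omega\rangle/x\big),\qquad \Psi(z)=\Prob(z\Gamma\le1).
\]
The derivative $\Psi'$ is a negative multiple of $z^{-\nu-1}e^{-1/z}\mathbf 1_{z>0}$, so $\Psi$ is smooth on $\R$. Since $\omega$ is bounded, we may differentiate under the expectation. This gives smoothness and positivity.

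Multiplying the gamma density of shape $\beta$ by its argument gives $\beta$ times the density of shape $\beta+1$, that is, the density after adding an independent exponential. So for every smooth $\eta$ with compact support in $(0,\infty)$,
\begin{gather*}
\frac{\partial}{\partial a_j}\int\eta(x)\,\Prob(S\le x)\,dx=\frac{\partial}{\partial a_j}\,\E\int_S^\infty\eta=-\E[G_j\,\eta(S)]=-\alpha\,\E\,\eta(S+a_jE),\\
\E[(S+uE)\,\eta(S+uE)]=\alpha\sum_ja_j\,\E\,\eta(S+uE+a_jE')+u\,\E\,\eta(S+uE+uE').
\end{gather*}
As $\eta$ is arbitrary, these are \eqref{eq:grad} and \eqref{eq:bias}. The Laplace transform of \eqref{eq:partial} in $x$ is $\E e^{-zS}$ times the identity
\[
\frac{u-v}{(1+uz)(1+vz)}=\frac u{1+uz}-\frac v{1+vz}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:envelope}}\label{app:envelope}

Put $a=\lambda/\alpha$ and $t=x-1$. Then $X(\lambda)$ has the law of $S$, and $a$ maximizes $H$ on the set $\{a\ge0:\alpha\sum_ja_j=1\}$. We call the $a_j$ \emph{weights}.

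\paragraph{Step 1: First-order conditions.} Moving mass from a positive weight $a_i$ to any $a_j$ cannot increase $H$, so $\varphi(a_j)\ge\varphi(a_i)$ by \eqref{eq:grad}. Thus $\varphi$ has a common value $c>0$ at all positive weights, and $\varphi(0)\ge c$ if some weight is zero. Taking $u=0$ in \eqref{eq:bias} gives $x\varphi(0)=c$. Therefore, \emph{if $x>1$, all weights are positive}.

\paragraph{Step 2: Differential equation.} Let $y(u)=u(\varphi(u)-c)$, which vanishes at every weight. For $u>0$ that is not a weight, and for $a_j>0$, identity \eqref{eq:partial} and its limit as $v\to u$ give
\[
\varphi(u,a_j)=c+\frac{y(u)}{u-a_j},\qquad \varphi(u,u)=c+y'(u).
\]
Substitute these into \eqref{eq:bias} and use $\alpha\sum_ja_j=1$. The result is
\begin{equation}\label{eq:ode}
u\,y'(u)+\Big(\alpha\sum_j\frac{a_j}{u-a_j}-\frac xu\Big)\,y(u)=c\,(t-u).
\end{equation}
Equivalently,
\[
(u\,w\,y)'=c\,(t-u)\,w,\qquad\text{where}\quad w(u)=\frac{e^{x/u}}u\prod_j\Big|1-\frac{a_j}u\Big|^\alpha .
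\]
The function $uwy$ is continuous on $(0,\infty)$ and vanishes at the positive weights. So for any two positive weights $r<s$,
\begin{equation}\label{eq:balance}
\int_r^s(t-u)\,w(u)\,du=0 .
\end{equation}
Since $w>0$ away from the weights, this forces $r<t<s$. In particular, \emph{the positive weights take at most two values, and if they take two, these lie on opposite sides of $t$}.

\paragraph{Step 3: Splitting.} Let $s>t$ be a positive weight of multiplicity $n$. As $u\to s$ we have $y(u)/(u-s)\to y'(s)=s\varphi'(s)$, so \eqref{eq:ode} becomes
\[
(1+n\alpha)\,s^2\varphi'(s)=c\,(t-s)<0 .
\]
Suppose $n\ge2$. Replace two copies of $s$ by $s+\epsilon$ and $s-\epsilon$, and let $\varphi_\epsilon$ be the function $\varphi$ for the new weights. By \eqref{eq:grad} and smoothness,
\[
\frac{dH}{d\epsilon}=-\alpha\big(\varphi_\epsilon(s+\epsilon)-\varphi_\epsilon(s-\epsilon)\big)=-2\alpha\,\varphi'(s)\,\epsilon+o(\epsilon).
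\]
This is positive for small $\epsilon>0$, which contradicts maximality. Hence \emph{a positive weight larger than $t$ occurs only once}.

If $x\le1$, every positive weight exceeds $t$. By Steps 2 and 3 there is exactly one positive weight, which proves item 1. If $x>1$, Steps 1--3 show that either all weights are equal or, after reordering,
\[
a=(s,r,\dots,r)\qquad\text{with }0<r<t<s .
\]
This proves item 2.

\paragraph{Step 4: Reflection.} It remains to exclude the last form when $t\ge1/k$. Put $m=d-1\ge1$. Since $s+mr=2/k$, the assumption reads $2t\ge s+mr$. For $v\in(t,s)$, let $u=2t-v$ be its mirror image. Then
\[
r\le mr<u<v,\qquad 0<s-u\le v-r .
\]
By Bernoulli's inequality and these bounds,
\[
\Big(\frac{1-r/u}{1-r/v}\Big)^m=\Big(1-\frac ru\cdot\frac{v-u}{v-r}\Big)^m
\ge1-\frac{mr}u\cdot\frac{v-u}{v-r}\ge1-\frac{v-u}{s-u}=\frac{s-v}{s-u}.
\]
On $(r,s)$ we have $w(z)=z^{-1-\alpha}e^{x/z}\big[(1-r/z)^m(s-z)\big]^\alpha$. The last display says that the bracket is at least as large at $u$ as at $v$, and the factor before it is strictly decreasing. So $w(2t-v)>w(v)$. Discarding the interval $[r,2t-s]$, where the integrand is nonnegative, gives
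\[
\int_r^s(t-z)\,w(z)\,dz\ \ge\ \int_t^s(v-t)\big(w(2t-v)-w(v)\big)\,dv\ >\ 0 .
\]
This contradicts \eqref{eq:balance} and proves item 3.\qed

\subsection{Proof of Main Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[after \citealp{bu2021,zhang2026}]\label{lem:simulate}
Let $Y>0$. Suppose that for every nonzero gradient $g$, the ratio $R=\widehat n/\norm g^2$ satisfies $F(\cdot;R)\le F(\cdot;Y)$. Then one step is $f_Y$-DP.
\end{lemma}

\begin{proof}
Let $D'$ be $D$ plus a record with gradient $g$. We may assume $g\ne0$. Let $W$ be the clipped sum over the sampled records of $D$. Let $h$ be the contribution of the added record, which is zero if it is not sampled. Then $h$ is independent of $W$, and $\norm h\le C/\sqrt R$. The quantile coupling gives $Y\le R$ almost surely, so the vector $e=h/(\sigma C\mu)$ satisfies $\norm e\le\sqrt{Y/R}\le1$.

Define a randomized map as follows. On input $(\mu,\xi)$, draw $h$ from its conditional law given $\mu$, draw $W$ and $N\sim\cN(0,I)$ independently, and return
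\[
W+\sigma C\big(\xi e+(I-ee^\top)^{1/2}N\big).
\]
If $\xi\sim\cN(b\mu,1)$ with $b\in\{0,1\}$, then given $(\mu,W,h)$ the output has law $\cN(W+bh,\sigma^2C^2I)$. So this one map produces the release on $D$ when $b=0$ and the release on $D'$ when $b=1$. The bound follows by post-processing. It holds for both orders of $D,D'$, because $(\mu,\xi)\mapsto(\mu,\mu-\xi)$ exchanges the two laws that define $f_Y$.
\end{proof}

Fix $g\ne0$ and condition on the projections in \eqref{eq:estimator}. By the singular value decomposition and the rotation invariance of $P_l$, the term $\norm{M_l(I-\Pi_l)P_l}^2$ is a weighted sum of $d_l$ independent copies of $V_k$. Its weights are the squared singular values of $M_l(I-\Pi_l)$, and they add up to $\norm{M_l}^2-\norm{M_l\Pi_l}^2$. The $P_l$ are independent, so conditionally
\begin{equation}\label{eq:ratio}
R\overset{\text{law}}=\theta+(1-\theta)X(\lambda),\qquad
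\theta=\sum_l\frac{\norm{M_l\Pi_l}^2}{\norm g^2}\in[0,1],\qquad\lambda\in\Delta^{d-1}.
\end{equation}

\paragraph{\Hutch.} Here $\theta=0$, so $F(x;R)\le F^*(x):=\max_{\lambda\in\Delta^{d-1}}F(x;X(\lambda))$. By compactness and Lemma~\ref{lem:identities}, the maximum exists and is continuous in $x>0$. It is clearly nondecreasing.

Items 1 and 3 of Proposition~\ref{prop:envelope} identify $F^*$ with the two outer branches in the theorem. In particular, $F^*$ is the CDF of a positive random variable $Y$. Every variable in the middle supremum has the law of some $X(\lambda)$, and by item 2 a maximizer occurs among those with $(i,j)=(1,d-1)$. So the middle branch also equals $F^*$, and Lemma~\ref{lem:simulate} applies.

\paragraph{\Hutchpp.} The stated CDF is that of $Y=\min(V_k,1)$. For $x\ge1$, the inequality $F(x;R)\le F(x;Y)=1$ is trivial. For $x<1$, the event $\theta+(1-\theta)X(\lambda)\le x$ implies $X(\lambda)\le x$, which has probability at most $F(x;V_k)$ by item 1 of Proposition~\ref{prop:envelope}. Average over the projections and apply Lemma~\ref{lem:simulate}.\qed

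\subsection{Discussion of the Statement in \citet{ullah2026}}\label{app:statement}

This subsection is not needed for the proof. It records how Theorem~\ref{thm:main} differs from the printed version.

\paragraph{Notation.} The printed theorem exchanges the two outer branches. It also writes the Gaussian shift as $1/(\sigma Z_{k,d}^2)$, with $Z_{k,d}$ the envelope variable. The authors' proof of their envelope proposition and their envelope algorithm order the branches as we do. Their accountant (their Section~5.2) uses the shift $1/(\sigma\sqrt Y)$, as we do.

\paragraph{The dimension $d$.} Their proof sketch takes $d=\max_ld_l$, where we take $d=\sum_ld_l$. The two agree for one layer. Their value is also correct if the layers are concatenated into one matrix with $\max_ld_l$ rows and sketched together, which is the case $L=1$ of Theorem~\ref{thm:main}. It fails when separate layer estimates are added, as in their algorithm. The following example is in the spirit of the small-noise comparison of \citet[Proposition~A.1]{zhang2026}.

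Let $D$ be empty, and let $D'$ consist of one record that is always sampled. Let its gradient have norm $C$, divided equally among $L$ layers with $d_l=1$. Then $R$ has the law of $V_{kL}$, which tends to $1$ in probability as $L\to\infty$. Consider the test that compares the component of the output along $g$ with $C/2$. The sum of its two errors tends to $2\Phi(-1/(2\sigma))$. A guarantee with $d=1$, that is with $Y=V_k$, would require this sum to be at least
\[
2\,\E\,\Phi(-\mu/2)\ \ge\ 2\,\Prob(Y\ge4)\,\Phi\big(-1/(4\sigma)\big).
\]
For small enough $\sigma$ the right side exceeds $2\Phi(-1/(2\sigma))$, so that guarantee fails for large $L$.

The same test applies to a gradient supported on an exactly computed layer, where $R\equiv1$. This is why the first part of Theorem~\ref{thm:main} requires \Hutch{} in every layer. The second part holds for every architecture, so noise calibrated with $Y=\min(V_k,1)$ is unaffected by either issue.

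\end{document}
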